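\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cV}{\mathcal V}
\newcommand{\tO}{\widetilde O}
\newcommand{\fc}{\mathfrak c}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Fractional-Order Path Kernel Interpolation Formulas\\ for ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

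\begin{document}
\maketitle

\begin{abstract}
Path kernel formulas write the prediction of a trained network as an integral of training residuals along the optimization path. For smooth networks, the corrections caused by a finite learning rate $\eta$ and by mini-batch sampling are of order $\eta$. We show that ReLU networks obey a different law. Their gradient flow can be caught on a kink of the loss, slide along it, and be released tangentially. We prove that each release moves the mean prediction of stochastic gradient descent by an explicit amount of order $\eta^{2/3}$, and that all other effects together are $O(\eta)$ up to logarithms. The new term is again an interpolation term. It pairs the test point with the training point that produced the kink, and its weight contains a universal constant, the expected maximum of Brownian motion minus a parabola. The formula holds at any depth and with any number of kinks active at once, under explicit regularity conditions on the switching events of the flow. The new term is unchanged by momentum with a fixed coefficient and is absent under random reshuffling. In particular, the $O(\eta)$ weak error bound between stochastic gradient descent and gradient flow fails on open sets of ReLU training problems.
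\end{abstract}

\section{Introduction}

Kernel descriptions of training aim to say how each training example enters a network's prediction. The neural tangent kernel~\cite{jacot} does this in the infinite-width limit, where the tangent features stay fixed. At finite width the features move, and the kernel has to follow them.

Domingos~\cite{domingos} gave such a description. If a smooth model $f(x,\theta)$ is fitted to data $\{(x_n,y_n^*)\}_{n=1}^N$ by the gradient flow $\theta(t)$ of the empirical loss, then
\begin{equation}\label{eq:domingos}
f(x,\theta(T))=f(x,\theta(0))-\frac1N\sum_{n=1}^N\int_0^T K_t(x,x_n)\,\frac{\partial\ell}{\partial f}\bigl(f(x_n,\theta(t)),y_n^*\bigr)\,dt,
\end{equation}
where $K_t$ is the inner product of the parameter gradients at two inputs. Guo, He and Morel extended~\eqref{eq:domingos} to stochastic gradient descent (SGD) with learning rate $\eta$~\cite{ghm1}. They then computed the next terms~\cite{ghm2}: a curvature-induced kernel and a sampling-induced trace, both proportional to $\eta$. Their derivation rests on modified equations~\cite{lte,barrett}. A basic consequence of that theory is that the iterate $\Theta_K$ after $K=T/\eta$ steps satisfies
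\begin{equation}\label{eq:smooth}
\E f(x,\Theta_K)=f(x,\theta(T))+O(\eta).
\end{equation}

These results need smoothness, and~\cite{ghm2} explicitly leaves out ReLU networks. The loss of such a network has a kink wherever a pre-activation vanishes on a training point. SGD then approaches solutions of a differential inclusion as $\eta\to0$~\cite{bhs,borkar}, but this does not identify the leading error. Sharper results concern particular geometries. Li, Zhou and Yan~\cite{lzy} expand full-batch gradient descent to order $\eta$ when all kinks are crossed transversally. Davis, Drusvyatskiy and Jiang~\cite{ddj} describe the subgradient method near one fixed manifold of kinks. In steady state, a bias of order $\sqrt\eta$ can occur when the equilibrium itself is a point of nondifferentiability~\cite{zx}. A training path, however, can be captured by kinks and leave them again.

We show that the leading correction to~\eqref{eq:domingos} is created at the moments when the path leaves. Near such a \emph{release}, at time $t_*$, a pre-activation behaves like a random walk reflected at zero, with drift $a(t-t_*)$ and variance $\sigma^2\eta$ per unit time. Drift and noise are comparable during a time of order $\eta^{1/3}$. In that time the reflection turns centered noise into a one-sided displacement of order $\eta^{2/3}$, which the rest of training carries to the test point. Our main result has the form
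\[
\E f(x,\Theta_K)=f(x,\theta(T))+\fc\,\eta^{2/3}\sum_{\text{releases }e}\Bigl(\frac{\sigma_e^4}{a_e}\Bigr)^{1/3}K^{\mathrm{rel}}_e(x,x_{n(e)})+O\bigl(\eta\log^q(1/\eta)\bigr),
\]
with $\fc=0.99619\ldots$ and with all other quantities computed from the deterministic flow. When the sum is nonzero, it dominates both second-order terms of the smooth theory.

The exponent and the constant have precedents outside learning. The scaling is that of a queue passing through saturation~\cite{newell,knessl}. The constant arises for the maximum of a random walk whose mean has a peak~\cite{barbour,ds,jlm}. Closest to our setting, Simpson and Kuske~\cite{sk} use formal asymptotics to study escape from sliding on a single switching surface under additive white noise. Here we prove a global expansion for the discrete algorithm, whose noise depends on the state and on the activation pattern, while other kinks remain active. From~\cite{ddj} we borrow the idea of projecting the iterates onto the active manifold and controlling their distance to it by an aiming inequality.

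Our contributions are the following.
\begin{itemize}
\item We prove a path kernel formula for SGD on ReLU networks that covers crossings, captures, sliding in any codimension, and releases. It identifies an $\eta^{2/3}$ term and has a remainder of order $\eta$ up to logarithms.
\item We show that this term scales like $(\eta/B)^{2/3}$ for batch size $B\ll N$, is unchanged by momentum, and disappears when the data are processed in epochs.
\item We show that~\eqref{eq:smooth} fails on open sets of labels and initializations, and we compute the expansion in closed form for one neuron.
\end{itemize}
Section~\ref{sec:prelim} describes the geometry of the loss and the trajectories that we treat. Section~\ref{sec:main} states and proves the expansion. Section~\ref{sec:impl} draws consequences, Section~\ref{sec:example} solves an example, and Section~\ref{sec:concl} concludes. The appendices contain a simplification of the hypotheses and the auxiliary lemmas.

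\section{Preliminaries}\label{sec:prelim}

Constants $c,C,q>0$ may depend on the network, the data, the batch size and the trajectory, but not on $\eta$. We write $\tO(a)$ for a quantity bounded by $Ca\log^q(1/\eta)$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(\eta^r)$ for every $r$.

\subsection{Parameterized models with ReLU gates}

Let $f(x,\theta)\in\R$, $\theta\in\R^d$, be a feed-forward network built from finitely many $C^\infty$ maps and ReLUs. This includes leaky ReLU and max pooling. For a smooth loss $\ell$ and a batch $\cB\subset\{1,\dots,N\}$ of size $B$, put
\[
\ell_n(\theta)=\ell(f(x_n,\theta),y_n^*),\qquad L=\frac1N\sum_{n=1}^N\ell_n,\qquad L_\cB=\frac1B\sum_{n\in\cB}\ell_n .
\]

A \emph{gate} $i$ is one ReLU evaluated at one training point $x_{n(i)}$, and $h_i(\theta)$ is its pre-activation. We order the gates so that $h_i$ depends only on $\theta$ and on the outputs of earlier gates. A \emph{pattern} $s$ gives each gate a state $s_i\in\{0,1\}$. Replacing every gate by multiplication by $s_i$ yields smooth functions $h_i^s,\ell_n^s,L^s,L_\cB^s$. We set
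\[
g_i^s=(2s_i-1)h_i^s .
\]
The pattern $s$ is \emph{$\delta$-compatible} with $\theta$ if $(2s_i-1)h_i(\theta)\ge-\delta$ for all $i$, and \emph{compatible} if this holds with $\delta=0$. Backpropagation returns $\nabla\ell_n^s(\theta)$ for a compatible $s$. Induction along the gates gives three facts, for $\theta$ in a bounded set.
\begin{itemize}
\item[(P1)] If $s$ is $\delta$-compatible with $\theta$, then $h_i^s(\theta)=h_i(\theta)+O(\delta)$, and so $g_i^s(\theta)\ge-C\delta$.
\item[(P2)] If $g_i^s(\theta)\ge0$ for all $i$, then $s$ is compatible with $\theta$.
\item[(P3)] If $h_i^s(\theta)=0$ for all $i$ in a set $S$, then changing $s$ on $S$ changes no pre-activation and no network output at $\theta$.
\end{itemize}

Fix $T>0$ and let $\eta=T/K$, $t_k=k\eta$. SGD is the iteration $\Theta_{k+1}=\Theta_k-\eta\nabla L^{s_k}_{\cB_k}(\Theta_k)$, where the $\cB_k$ are independent uniform subsets of size $B$ and $s_k$ is compatible with $\Theta_k$. To include other optimizers, we call an iteration \emph{admissible} if, as long as it has stayed in a fixed neighborhood of the trajectory defined below,
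\begin{equation}\label{eq:adm}
\Theta_{k+1}=\Theta_k-\eta\nabla L^{s_k}_{\cB_k}(\Theta_k)+O(\eta^2),\qquad s_k\text{ is $O(\eta)$-compatible with }\Theta_k .
\end{equation}
Here $\Theta_k,s_k,\cB_0,\dots,\cB_{k-1}$ are $\cF_k$-measurable for a filtration $(\cF_k)$, and $\cB_k$ is independent of $\cF_k$. So that expectations are controlled, every algorithm is stopped when it leaves a fixed bounded neighborhood of the trajectory. The proofs show that w.o.p.\ this does not happen.

\subsection{Faces and slopes}

Given a set $S$ of gates and a pattern $\bar s$, the corresponding \emph{face} is
\[
\cM=\{\theta: h_i^{\bar s}(\theta)=0\text{ for all }i\in S\}.
\]
We only consider it near points where the gradients $\nabla h_i^{\bar s}$, $i\in S$, are linearly independent. There it is a smooth manifold, with nearest-point projection $\pi$ and orthogonal projection $P(p)$ onto the tangent space at $p$. A pattern is \emph{adjacent} to the face if it agrees with $\bar s$ outside $S$. By (P3), the tangential gradient $P(p)\nabla\ell_n^s(p)$ is the same for all adjacent $s$. The \emph{sliding field} is
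\[
X(p)=-P(p)\nabla L^{\bar s}(p),\qquad p\in\cM,
\]
extended off $\cM$ as $X\circ\pi$. When $S=\emptyset$, it is the usual negative gradient.

By Lemma~\ref{lem:slopes}, there are smooth functions $\mu_{i,0},\mu_{i,1}$ on $\cM$ such that
\begin{equation}\label{eq:slopes}
\nabla L^s(p)=-X(p)+\sum_{i\in S}\mu_{i,s_i}(p)\,\nabla g_i^s(p)\qquad\text{for every adjacent }s .
\end{equation}
These are the \emph{slopes} of the loss on the two sides of the kink of gate $i$. When all slopes are positive, the face is the floor of a sharp valley. In that case, averaging~\eqref{eq:slopes} over independent states with $\mathbb P(s_i=1)=\mu_{i,0}/(\mu_{i,0}+\mu_{i,1})$ gives
\begin{equation}\label{eq:filippov}
-X(p)\in\operatorname{conv}\{\nabla L^s(p): s\text{ adjacent}\},
\end{equation}
because $h_i^s$ depends only on earlier states. Thus sliding is gradient flow in the sense of Filippov~\cite{filippov}.

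\subsection{Regular trajectories and the path kernel}

At a point $\theta_*$, and for patterns $s$ compatible with $\theta_*$, define
\[
\cC_s=\{v:\ip{\nabla g_i^s(\theta_*)}{v}\ge0\text{ whenever }h_i(\theta_*)=0\},\qquad
\cV(v)=\operatorname{conv}\{\nabla L^s(\theta_*):v\in\cC_s\}.
\]
The set $\cV(v)$ collects the gradients that are met when one leaves $\theta_*$ in direction $v$.

\begin{definition}[Regular trajectory]\label{def:regular}
A continuous curve $\theta:[0,T]\to\R^d$ with $\theta(0)=\Theta_0$ is a \emph{regular trajectory} if the gradients of the vanishing pre-activations are linearly independent at each of its points, and there are times $0=T_0<\dots<T_Q=T$ with the following properties.

On each \emph{arc} $(T_{j-1},T_j)$, the signs of all pre-activations are constant. The gates that vanish form a set $S$, the curve solves $\dot\theta=X(\theta)$ on the corresponding face, and all slopes are positive. The signs and the positivity extend to $t=0$ and $t=T$.

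For $0<j<Q$, write $\theta_*=\theta(T_j)$. Mark the objects of the arcs before and after $T_j$ by $-$ and $+$, so that $s^\pm$ are their patterns and $g_i^\pm=g_i^{s^\pm}$, and put $v^\pm=X^\pm(\theta_*)$. Then $T_j$ is of one of two kinds.
\begin{itemize}
\item[(H)] \emph{Hit.} Exactly one gate $i_0\notin S^-$ vanishes at $\theta_*$, and $\nu_0:=\nabla g^-_{i_0}(\theta_*)$ satisfies $\ip{\nu_0}{v^-}<0$. The slopes of both faces are positive at $\theta_*$, and $\ip{\nabla g_i^+(\theta_*)}{v^+}>0$ for each vanishing gate $i\notin S^+$. Finally, $v^+$ is the only solution of $-v\in\cV(v)$.
\item[(R)] \emph{Release.} No gate outside $S^-$ vanishes at $\theta_*$, and $E:=S^-\setminus S^+$ is nonempty. For $e\in E$, the slope $\mu_e:=\mu^-_{e,s_e^+}$ has a simple zero at $T_j$ along the incoming arc. The other slopes of $\cM^-$ are positive at $\theta_*$. The vectors $\nu_e:=P^+\nabla g_e^+(\theta_*)$, $e\in E$, are pairwise orthogonal. Finally, in any pattern $s$ compatible with $\theta_*$, switching a gate $e\in E$ from $1-s_e^+$ to $s_e^+$ adds a positive multiple of $\nu_e$ to $P^+\nabla L^s(\theta_*)$.
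\end{itemize}
\end{definition}

A hit may be a crossing, a capture, or an exchange of active kinks. The last condition in (H) says that the flow has only one way to continue. The last condition in (R) says that the wall left behind still pushes toward the exit side. Both are automatic for one hidden layer, and at any depth when no vanishing gate feeds another (Appendix~\ref{app:unnested}). The orthogonality condition is void when $|E|=1$, and it holds for distinct neurons of a one-hidden-layer network. The remaining conditions exclude degenerate contacts.

\begin{definition}[Projected gradient kernel]
Along a regular trajectory, let $P_t$ be the tangent projection of the current face at $\theta(t)$. With gradients computed by backpropagation, set
\[
K_t(x,x')=\ip{\nabla_\theta f(x,\theta(t))}{P_t\nabla_\theta f(x',\theta(t))}.
\]
\end{definition}
Away from the kinks $P_t=I$, and this is the kernel in~\eqref{eq:domingos}.

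\section{Main Results}\label{sec:main}

Throughout this section, $\theta$ is a regular trajectory. The results are organized as follows.
\begin{itemize}
\item We expand the mean parameter (Theorem~\ref{thm:weak}) and deduce the interpolation formula for predictions (Theorem~\ref{thm:kernel}).
\item We prove the expansion by showing that arcs and hits only transport an existing bias, while each release adds to it (Lemmas~\ref{lem:arc}--\ref{lem:release}).
\item We treat momentum and reshuffling (Corollary~\ref{cor:other}).
\end{itemize}

\subsection{Release kernel and the stochastic Domingos theorem}

For a gate $e$ released at time $T_e$ and at the point $\theta_*$, define
\begin{equation}\label{eq:data}
u_e=\frac{\nu_e}{|\nu_e|^2},\qquad
a_e=-|\nu_e|^2\,\frac{d}{dt}\mu_e(\theta(t))\Big|_{t=T_e-}>0,\qquad
\sigma_e^2=\operatorname{Var}_\cB\ip{\nu_e}{\nabla L^{s^+}_\cB(\theta_*)}.
\end{equation}
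Thus $a_e$ is the acceleration with which the pre-activation leaves zero (Lemma~\ref{lem:geom}), and $\sigma_e^2$ is the variance of its sampling noise. A gate that is released several times is counted once for each release.

The \emph{transport matrix} $J(t,t')$ is the linearization of the flow. It satisfies $J(t',t')=I$, solves $\partial_tJ=DX(\theta(t))J$ on arcs, and is continuous at releases. At a hit it is multiplied on the left by the classical saltation matrix
\[
\Xi=I+\frac{(v^+-v^-)\,\nu_0^\top}{\ip{\nu_0}{v^-}} .
\]

\begin{definition}[Release kernel]
The release kernel between a test point $x$ and the training point $x_{n(e)}$ is
\[
K_e^{\mathrm{rel}}(x,x_{n(e)})=\ip{\nabla_\theta f(x,\theta(T))}{J(T,T_e)\,u_e}.
\]
\end{definition}

Finally, with $W$ a two-sided standard Brownian motion, let
\[
\fc=\E\max_{u\in\R}\bigl(W(u)-u^2/2\bigr)=0.9961930199\ldots
\]
The value is computed in~\cite{ds,jlm}.

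\begin{theorem}[Two-thirds law]\label{thm:weak}
For SGD, and for every admissible iteration, $\Theta_K=\theta(T)+\tO(\sqrt\eta)$ w.o.p., and
\begin{equation}\label{eq:weak}
\E\Theta_K=\theta(T)+\fc\,\eta^{2/3}\sum_e\Bigl(\frac{\sigma_e^4}{a_e}\Bigr)^{1/3}J(T,T_e)\,u_e+\tO(\eta),
\end{equation}
where the sum runs over the gates released in $(0,T)$.
\end{theorem}

The proof occupies Section~\ref{sec:proof}. We first give the consequence for predictions.

\begin{theorem}[Stochastic Domingos theorem for ReLU networks]\label{thm:kernel}
Let $x$ be a test point none of whose pre-activations vanishes at $\theta(T)$. Then
\begin{align}
\E f(x,\Theta_K)={}&f(x,\Theta_0)-\frac1N\sum_{n=1}^N\int_0^T\underbrace{K_t(x,x_n)\frac{\partial\ell}{\partial f}\bigl(f(x_n,\theta(t)),y_n^*\bigr)}_{\text{path-kernel term}}dt\notag\\
&+\fc\,\eta^{2/3}\sum_e\underbrace{\Bigl(\frac{\sigma_e^4}{a_e}\Bigr)^{1/3}K_e^{\mathrm{rel}}(x,x_{n(e)})}_{\text{release-induced term}}+\tO(\eta).\label{eq:kernel}
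\end{align}
\end{theorem}

\begin{proof}
The map $f(x,\cdot)$ is locally bounded and is smooth near $\theta(T)$. By Theorem~\ref{thm:weak}, $\E|\Theta_K-\theta(T)|^2=\tO(\eta)$. Hence
\[
\E f(x,\Theta_K)=f(x,\theta(T))+\ip{\nabla_\theta f(x,\theta(T))}{\E\Theta_K-\theta(T)}+\tO(\eta),
\]
and~\eqref{eq:weak} gives the second line of~\eqref{eq:kernel}.

For the first line we use the chain rule for backpropagation~\cite{bp}, which is elementary here. The function $t\mapsto f(x,\theta(t))$ is Lipschitz. On the set of times at which a given pattern of the test point is compatible, it agrees with the corresponding smooth branch, so their derivatives agree almost everywhere on that set. Thus $\frac{d}{dt}f(x,\theta(t))=\ip{\nabla_\theta f(x,\theta(t))}{\dot\theta(t)}$ almost everywhere. It remains to insert $\dot\theta=-\frac1N\sum_n\frac{\partial\ell}{\partial f}P_t\nabla_\theta f(x_n,\theta)$ and integrate.
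\end{proof}

The two terms of~\eqref{eq:kernel} have the following meaning.
\begin{itemize}
\item \emph{Path-kernel term.} This is Domingos' interpolation, with the directions blocked by the active kinks removed from the tangent features. It is evaluated on a deterministic path and does not depend on $\eta$.
\item \emph{Release-induced term.} Each release contributes an impulse attached to one training point. The kernel compares the tangent feature of a hidden unit at that point, transported to time $T$, with the tangent feature of the test point. The sampling law enters only through the variance $\sigma_e^2$.
\end{itemize}

\subsection{Propagation and creation of the bias}\label{sec:proof}

Put
\[
\lambda=\log(1/\eta),\qquad \tau=\eta^{1/3}\lambda .
\]
If $\xi_l$ are martingale differences bounded by $\kappa$, then Azuma's inequality and a union bound show that w.o.p.
\begin{equation}\label{eq:azuma}
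\Bigl|\sum_{l=k'}^{k-1}\xi_l\Bigr|\le\kappa\lambda\sqrt{k-k'}\qquad\text{for all }0\le k'<k\le K .
\end{equation}
We use~\eqref{eq:azuma} for finitely many sequences. Each is set to zero at the (predictable) steps where it is undefined or its stated bound is not guaranteed. Pathwise estimates below are understood on the resulting event. All random variables whose means we take are bounded, and are set to zero where undefined, so the complement of that event contributes $O(\eta^r)$ for every $r$.

Consider an arc with face $\cM$ and pattern $\bar s$, and write $g_i=g_i^{\bar s}$. Extend the arc, as a solution $\bar\theta$ of $\dot{\bar\theta}=X(\bar\theta)$, to $[T_{j-1}-\delta,T_j+\delta]$ for a small fixed $\delta$. Let $\dot\Phi=DX(\bar\theta)\Phi$ with $\Phi(T_{j-1})=I$. Define
\[
Y_k=\pi(\Theta_k),\qquad d_k=|\Theta_k-Y_k|,\qquad \Delta_k=Y_k-\bar\theta(t_k),\qquad
\zeta_k=-P(Y_k)\nabla(L^{\bar s}_{\cB_k}-L^{\bar s})(Y_k).
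\]
The $\zeta_k$ are bounded martingale differences. Since $D\pi=P$ on $\cM$, fact (P3) gives
\begin{equation}\label{eq:shadow}
Y_{k+1}=Y_k+\eta X(Y_k)+\eta\zeta_k+O(\eta d_k+\eta^2)\qquad\text{whenever $s_k$ is adjacent to $\cM$.}
\end{equation}

We say that the iteration \emph{enters the arc with bias} $b\in\R^d$ if there is a stopping time $k_0$ with the following properties.
\begin{itemize}
\item[(E1)] W.o.p.\ $\Delta_{k_0}=\tO(\sqrt\eta)$ and $d_{k_0}=\tO(\eta)$. Moreover $\E\Delta_{k_0}=\eta^{2/3}b+\tO(\eta)$.
\item[(E2)] On the first arc, $k_0=0$. After a hit, $t_{k_0}=T_{j-1}+\tO(\sqrt\eta)$ w.o.p. After a release, $k_0=\lceil(T_{j-1}+\tau)/\eta\rceil$.
\item[(E3)] W.o.p.\ each gate $i\notin S$ that vanishes at time $T_{j-1}$ satisfies $g_i(Y_{k_0})\ge\gamma$, for a deterministic $\gamma=\gamma(\eta)$ with $d_{k_0}+\eta\lambda^2/\omega=o(\gamma)$. Here $\omega=1$ after a hit and $\omega=\tau$ after a release.
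\end{itemize}

We follow the arc up to a stopping time $k_1$. On the last arc, $k_1=K$. Before a release, $k_1=\lfloor(T_j-\tau)/\eta\rfloor$. Before a hit, $k_1$ is the first $k$ with $t_k\ge T_j-\delta$ and $g_{i_0}(Y_k)\le\rho$, capped at $\lfloor(T_j+\delta)/\eta\rfloor$. Here $\rho=\eta\lambda^q$, with $q$ so large that $d_{k_0}+\eta\lambda^2=o(\rho)$. Set $m_k=T_j-t_k$ before a release, and $m_k=1$ otherwise.

\begin{lemma}[Arcs]\label{lem:arc}
Suppose that the iteration enters the arc with bias $b$. Then w.o.p., for $k_0\le k\le k_1$,
\begin{equation}\label{eq:arc}
\Delta_k=\tO(\sqrt\eta),\qquad d_k\le d_{k_0}+C\eta\lambda^2/m_k ,
\end{equation}
and $t_{k_1}=T_j+\tO(\sqrt\eta)$ if $T_j$ is a hit. Moreover, $\E\Delta_{k_1}=\eta^{2/3}\Phi(T_j)b+\tO(\eta)$.
\end{lemma}

\begin{proof}
We show by induction on $k\in[k_0,k_1]$ that
\begin{equation}\label{eq:boot}
|\Delta_k|\le\eta^{2/5},\qquad d_k\le\eta^{2/5},\qquad s_k\text{ is adjacent to }\cM .
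\end{equation}
Assume this at all $l\in[k_0,k)$.

\emph{Normal distance.} Since $\eta^{2/5}=o(\tau)$, the slopes at $Y_l$ are at least $cm_l$, and $d_l=o(m_l)$. Lemmas~\ref{lem:aim}(a) and~\ref{lem:confine} then give the second bound in~\eqref{eq:arc}. As $\sum_l\eta/m_l=O(\lambda)$, it follows that $\sum_l\eta d_l=\tO(\eta)$.

\emph{Tangential error.} By~\eqref{eq:shadow},
\[
\Delta_{l+1}=\bigl(I+\eta DX(\bar\theta(t_l))\bigr)\Delta_l+\eta\zeta_l+O\bigl(\eta(\eta+d_l+|\Delta_l|^2)\bigr).
\]
Multiplying by $\Phi(t_{l+1})^{-1}$ and summing, we get
\begin{equation}\label{eq:duhamel}
\Phi(t_k)^{-1}\Delta_k=\Phi(t_{k_0})^{-1}\Delta_{k_0}+\eta\sum_{l=k_0}^{k-1}\Phi(t_{l+1})^{-1}\zeta_l+\tO(\eta)+O\Bigl(\max_{k_0\le l<k}|\Delta_l|^2\Bigr).
\end{equation}
The last term is $O(\eta^{4/5})$, so~\eqref{eq:azuma} gives $\Delta_k=\tO(\sqrt\eta)$, with constants independent of $k$. In turn, the last term is $\tO(\eta)$.

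\emph{Pattern.} It suffices to show that $d_k+\eta=o(g_i(Y_k))$ and $g_i(Y_k)>0$ for all $i\notin S$. Indeed, $\bar s$ is then compatible with $Y_k$ by (P2), and the Lipschitz continuity of $h_i$ forces $s_{k,i}=\bar s_i$. Now $g_i(\bar\theta(t_k))\ge c$, except in two cases. The first is $i=i_0$ and $t_k\ge T_j-\delta$, where $g_{i_0}(Y_k)\ge\rho-C\eta$ by the definition of $k_1$. The second is a gate that vanishes at $T_{j-1}$, with $t_k\le T_{j-1}+\delta$. For it, $\ip{\nabla g_i}{X}(Y_l)\ge c\omega$ by (H) or by Lemma~\ref{lem:geom}. Then~\eqref{eq:shadow}, \eqref{eq:azuma} and (E3) give
\[
g_i(Y_k)\ge\gamma+\min_{n\ge0}\bigl(c\omega\eta n-C\eta\lambda\sqrt n\bigr)\ge\gamma-C\eta\lambda^2/\omega\ge\gamma/2 .
\]
In both cases $d_k\le d_{k_0}+C\eta\lambda^2$ is negligible against the lower bound. This proves~\eqref{eq:boot}, and with it~\eqref{eq:arc}.

Before a hit, $g_{i_0}(Y_k)=g_{i_0}(\bar\theta(t_k))+\tO(\sqrt\eta)$, and $g_{i_0}(\bar\theta(t))$ has a simple zero at $T_j$. This locates $t_{k_1}$ and shows that the cap is not reached.

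Finally, take expectations in~\eqref{eq:duhamel} at $k=k_1$. The sum is centered, by optional stopping. We may replace $\Phi(t_{k_0})$ by $I$ and $\Phi(t_{k_1})$ by $\Phi(T_j)$. At a hit this costs $\tO(\sqrt\eta)\cdot\tO(\sqrt\eta)$ pathwise. At a release the index is deterministic, so it costs $O(\tau\eta^{2/3})=\tO(\eta)$ in the mean.
\end{proof}

In the next two lemmas we keep the hypothesis of Lemma~\ref{lem:arc}. We write $b^-=\Phi(T_j)b$, $Y^-=Y_{k_1}$ and $\Delta^-=\Delta_{k_1}$ for the incoming arc, and $\theta^\pm(t)$ for the two extended arcs.

\begin{lemma}[Hits]\label{lem:hit}
If $T_j$ is a hit, the iteration enters the next arc with bias $\Xi b^-$.
\end{lemma}

\begin{proof}
We have $g^-_{i_0}(Y^-)=O(\rho)$ and $d_{k_1}=o(\rho)$. By linear independence, there is a point $p$ within $O(\rho)$ of $\Theta_{k_1}$ at which all gates of $S^-\cup\{i_0\}$ vanish. Put $k_2=k_1+\lceil\rho\lambda/\eta\rceil$ and $\rho'=(k_2-k_1)\eta=\tO(\eta)$. Let $z^\eta:[0,1]\to\R^d$ interpolate linearly the points $(\Theta_k-p)/\rho'$, $k_1\le k\le k_2$. These curves are uniformly Lipschitz, and $z^\eta(0)=o(1)$.

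Let $z$ be any limit of such curves, along $\eta\to0$ and outcomes in the good event. In this window $s_k$ is compatible with $\theta_*$. By (P1) and (P3), every vanishing gate satisfies
\[
\ip{\nabla g_i^{s_k}(\theta_*)}{(\Theta_k-p)/\rho'}\ge-o(1).
\]
Hence a pattern $s$ with $z(t)\notin\cC_s$ is not used near the rescaled time $t$, once $\eta$ is small. The accumulated noise is $O(\lambda\sqrt{\eta\rho'})=o(\rho')$. Therefore $\dot z\in-\cV(z)$ almost everywhere, and Lemma~\ref{lem:corner} gives $z(t)=tv^+$. By compactness, uniformly on the good event,
\[
\Theta_{k_2}=p+\rho'v^++o(\rho').
\]
Since $p\in\cM^+$ and $v^+$ is tangent to $\cM^+$ at $\theta_*$, the distance from $\Theta_{k_2}$ to $\cM^+$ is $o(\rho')$. By (H), (E3) holds at $k_2$ with $\gamma=c\rho'$. Condition (E2) follows from Lemma~\ref{lem:arc}.

Next, $Y^-=\theta_*+(t_{k_1}-T_j)v^-+\Delta^-+\tO(\eta)$. Expanding $g^-_{i_0}(Y^-)=\tO(\eta)$ at $\theta_*$ gives
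\[
t_{k_1}-T_j=-\frac{\ip{\nu_0}{\Delta^-}}{\ip{\nu_0}{v^-}}+\tO(\eta).
\]
The error on the new arc at $k_2$ is therefore
\[
Y^--\theta_*-(t_{k_1}-T_j)v^++\tO(\eta)=\Xi\Delta^-+\tO(\eta),
\]
which proves (E1).
\end{proof}

\begin{lemma}[Releases]\label{lem:release}
If $T_j$ is a release, the iteration enters the next arc with bias
\[
b^-+\fc\sum_{e\in E}(\sigma_e^4/a_e)^{1/3}u_e .
\]
\end{lemma}

\begin{proof}
Put $k_2=\lceil(T_j+\tau)/\eta\rceil$. We work in the window $k_1\le k\le k_2$, where $\Theta_k=\theta_*+O(\tau)$. From now on $Y_k,d_k,\Delta_k,\zeta_k$ and $g_e$ refer to the outgoing arc. Note that $\tau^3=\tO(\eta)$. By~\eqref{eq:azuma}, every noise sum in the window is $O(\lambda\sqrt{\eta\tau})=o(\tau^2)$. By~\eqref{eq:arc}, $|\Theta_{k_1}-Y^-|=o(\tau^2)$.

\emph{Step 1: the iteration is reflected.} Near $\theta_*$, let
\[
\cH=\{p\in\cM^+: g_e(p)\ge0\text{ for all }e\in E\}.
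\]
Since $\cM^-\subset\cH$, Lemma~\ref{lem:arc} gives $\operatorname{dist}(\Theta_k,\cH)=\tO(\eta)$ at a small fixed time before $T_j$. From then until $k_2$ the iterates stay close to $\theta_*$, so Lemmas~\ref{lem:aim}(b) and~\ref{lem:confine} preserve this bound. In the window we thus have
\begin{equation}\label{eq:above}
d_k=\tO(\eta),\qquad g_e(Y_k)\ge-\tO(\eta).
\end{equation}
If $s_{k,e}\ne s_e^+$, then also $g_e(Y_k)\le\tO(\eta)$. This is because $s^+$ is compatible with the points of $\cH$ by (P2), while $s_k$ is $O(\eta)$-compatible with $\Theta_k$.

Switch such gates to $s_e^+$, one at a time, to reach a pattern adjacent to $\cM^+$. A switch of $e$ affects only $\ell_{n(e)}$. It therefore changes $\nabla L^s_{\cB_k}$ by $(N/B)\mathbf 1_{\{n(e)\in\cB_k\}}$ times the change in $\nabla L^s$. By the last condition in (R), equation~\eqref{eq:shadow} becomes
\begin{equation}\label{eq:push}
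Y_{k+1}=Y_k+\eta X^+(Y_k)+\eta\zeta_k+\sum_{e\in E}r_{e,k}\bigl(u_e+O(\tau)\bigr)+\tO(\eta^2),
\end{equation}
where $0\le r_{e,k}\le C\eta$ and
\begin{equation}\label{eq:compl}
r_{e,k}>0\quad\Longrightarrow\quad g_e(Y_{k+1})=\tO(\eta).
\end{equation}

\emph{Step 2: the total push is $O(\tau^2)$.} Put $R_{e,k}=\sum_{l=k_1}^{k-1}r_{e,l}$, $R_k=\sum_eR_{e,k}$ and $\alpha_e=\ip{\nabla g_e}{X^+}$. By orthogonality, $\ip{\nabla g_e(\theta_*)}{u_{e'}}=\mathbf 1_{\{e=e'\}}$. So~\eqref{eq:push} gives
\begin{equation}\label{eq:scalar}
g_e(Y_k)=g_e(Y_{k_1})+\eta\sum_{l=k_1}^{k-1}\Bigl(\alpha_e(Y_l)+\ip{\nabla g_e(Y_l)}{\zeta_l}\Bigr)+R_{e,k}+O(\tau R_k)+\tO(\eta).
\end{equation}
Since $\alpha_e(\theta_*)=0$, the term containing the sum is $O(\tau^2)$. Evaluate~\eqref{eq:scalar} just after the last step at which $r_{e,l}>0$, if there is one. By~\eqref{eq:above} and~\eqref{eq:compl}, we get $R_{e,k_2}\le C\tau^2+C\tau R_{k_2}$. Summing over $e$ yields $R_{k_2}=O(\tau^2)$. In particular, all terms $O(\tau R_k)$ are $\tO(\eta)$.

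\emph{Step 3: freezing the coefficients.} The vector $Y_{k_1}-Y^-$ is a chord of $\cM^+$ of length $o(\tau^2)$. It differs by $\tO(\eta)$ from $\Theta_{k_1}-Y^-$, which is normal to $\cM^-$ at $Y^-$. Up to $\tO(\eta)$, it is therefore tangent to $\cM^+$ and normal to $\cM^-$ at $\theta_*$, that is, it lies in the span of the $u_e$. Since $g_e(Y^-)=0$, it equals $\sum_eg_e(Y_{k_1})u_e+\tO(\eta)$. Together with~\eqref{eq:parabola}, this gives
\begin{equation}\label{eq:start}
\Delta_{k_1}=\Delta^-+\sum_e\bigl(g_e(Y_{k_1})-\tfrac12a_e\tau^2\bigr)u_e+\tO(\eta),\qquad g_e(Y_{k_1})=o(\tau^2).
\end{equation}
Both $Y_l$ and $\theta^+(t_l)$ are within $O(\tau)$ of $\theta_*$. Hence~\eqref{eq:push}, Step~2 and~\eqref{eq:start} show that $\Delta_k=\Delta^-+O(\tau^2)$ throughout the window. With $A=DX^+(\theta_*)$, and using Lemma~\ref{lem:geom}, we deduce
\begin{align}
X^+(Y_k)-X^+(\theta^+(t_k))&=A\Delta^-+O(\tau^2),\label{eq:frozen}\\
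\alpha_e(Y_k)&=a_e(t_k-t_e')+O(\tau^2),\qquad t_e':=T_j-\ip{\nabla\alpha_e(\theta_*)}{\Delta^-}/a_e .\notag
\end{align}
The time $t_e'=T_j+\tO(\sqrt\eta)$ is $\cF_{k_1}$-measurable. The variables
\[
\chi_{e,l}=-\ip{\nu_e}{\nabla(L^{s^+}_{\cB_l}-L^{s^+})(\theta_*)},\qquad l\ge k_1,
\]
are i.i.d., bounded, centered, of variance $\sigma_e^2$, and independent of $\cF_{k_1}$. The martingale differences $\ip{\nabla g_e(Y_l)}{\zeta_l}-\chi_{e,l}$ are $O(\tau)$. By~\eqref{eq:azuma}, they contribute $O(\tau\lambda\sqrt{\eta\tau})=\tO(\eta)$ to~\eqref{eq:scalar}. Thus
\begin{equation}\label{eq:walk}
g_e(Y_k)=g_e(Y_{k_1})+U_{e,k_1}-U_{e,k}+R_{e,k}+\tO(\eta),\qquad
U_{e,k}:=-\frac{a_e}2(t_k-t_e')^2-\eta\sum_{l=k_1}^{k-1}\chi_{e,l}.
\end{equation}

\emph{Step 4: solving for the push.} We now argue as in Skorokhod's reflection formula. Let $U_e^*=\max_{k_1\le k\le k_2}U_{e,k}$. Since $R_{e,k}$ is nondecreasing, \eqref{eq:above} and~\eqref{eq:walk} give the inequality ``$\ge$'' in
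\begin{equation}\label{eq:skor}
R_{e,k_2}=U_e^*-U_{e,k_1}-g_e(Y_{k_1})+\tO(\eta).
\end{equation}
We have $U_e^*\ge-o(\tau^2)$, by taking $t_k$ nearest to $t_e'$. Also, both $U_{e,k_1}$ and $U_{e,k_2}$ equal $-\frac12a_e\tau^2+o(\tau^2)$. So the right side of~\eqref{eq:skor} is positive, and some $r_{e,l}$ is positive. Evaluating~\eqref{eq:walk} just after the last such step, and using~\eqref{eq:compl}, gives the inequality ``$\le$''.

It follows that $g_e(Y_{k_2})=U_e^*-U_{e,k_2}+\tO(\eta)\ge c\tau^2$. This is (E3) at $k_2$, with $\gamma=c\tau^2$. We have also established (E2) and the pathwise part of (E1).

\emph{Step 5: the mean.} Observe that $-U_{e,k_1}=\frac12a_e\tau^2+a_e\tau(t_e'-T_j)+\tO(\eta)$. Sum~\eqref{eq:push} over the window and insert~\eqref{eq:start}, \eqref{eq:frozen} and~\eqref{eq:skor}. The terms $g_e(Y_{k_1})$ and $\frac12a_e\tau^2$ cancel, leaving
\[
\Delta_{k_2}=\Delta^-+\sum_eU_e^*u_e+\eta\sum_{l=k_1}^{k_2-1}\zeta_l+\tau\Bigl(2A\Delta^--\sum_e\ip{\nabla\alpha_e(\theta_*)}{\Delta^-}u_e\Bigr)+\tO(\eta).
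\]
The sum of the $\zeta_l$ is centered. The term with the factor $\tau$ is linear in $\Delta^-$, so its mean is $O(\tau\eta^{2/3})=\tO(\eta)$. Lemma~\ref{lem:max}, applied conditionally on $\cF_{k_1}$, gives $\E U_e^*=\fc(\sigma_e^4/a_e)^{1/3}\eta^{2/3}+\tO(\eta)$. This proves (E1) with the stated bias.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
The iteration enters the first arc with bias $0$. Apply Lemma~\ref{lem:arc} on each arc, and Lemma~\ref{lem:hit} or~\ref{lem:release} between arcs. The bias is multiplied by $\Phi(T_j)$ along an arc and by $\Xi$ at a hit, and it gains $\fc(\sigma_e^4/a_e)^{1/3}u_e$ at each release. The products of these matrices are the $J(T,T_e)$. On the last arc $d_K=\tO(\eta)$, so $\Theta_K=\theta(T)+\Delta_K+\tO(\eta)$, and both claims follow.
\end{proof}

\subsection{Momentum and reshuffling}

\begin{corollary}\label{cor:other}
\emph{(a)} Fix $\beta\in[0,1)$, and consider SGD with momentum,
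\[
\mathbf M_{k+1}=\beta\mathbf M_k+(1-\beta)\nabla L^{s_k}_{\cB_k}(\Theta_k),\qquad \Theta_{k+1}=\Theta_k-\eta\mathbf M_{k+1},\qquad \mathbf M_0=0 .
\]
Then~\eqref{eq:weak} and~\eqref{eq:kernel} hold with the same right sides.

\emph{(b)} Suppose that training without momentum consists of whole epochs of $N/B$ batches, and that each epoch uses every training point once. Then $\Theta_K=\theta(T)+\tO(\eta)$, uniformly over the orders of the data.
\end{corollary}

\begin{proof}
(a) The standard change of variables $Z_k=\Theta_k-\frac{\eta\beta}{1-\beta}\mathbf M_k$ gives $Z_{k+1}=Z_k-\eta\nabla L^{s_k}_{\cB_k}(\Theta_k)$ and $Z_k-\Theta_k=O(\eta)$. So $(Z_k)$ is admissible.

(b) Fix the orders. The parameter moves by $O(\eta)$ within an epoch, and each gate belongs to a single training point. The states used during an epoch therefore form one pattern, which is $O(\eta)$-compatible with the first iterate of the epoch. The sequence of these first iterates is admissible, with step $\eta N/B$ and full batch. It is deterministic and all $\sigma_e$ vanish, so~\eqref{eq:weak} gives the claim. The constants in~\eqref{eq:adm} do not depend on the orders.
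\end{proof}

\section{Implications of the Fractional-order Theory}\label{sec:impl}

\subsection{Batch size and the sampling scheme}

At a release, the full gradient is orthogonal to $\nu_e$ (Lemma~\ref{lem:geom}). The variance formula for a uniform subset therefore gives
\[
\sigma_e^2=\frac{N-B}{B(N-1)}\cdot\frac1N\sum_{n=1}^N\ip{\nu_e}{\nabla\ell_n^{s^+}(\theta_*)}^2 .
\]
So the release-induced term is a fixed function of $x$ multiplied by
\[
\Bigl(\frac{\eta\,(N-B)}{B(N-1)}\Bigr)^{2/3}.
\]
The sampling-induced term of~\cite{ghm2} contains the same combination to the first power. The weights are also of a different nature from those of the path kernel. The impulse is attached to one training point, but its size depends on a weighted quadratic mean of all the residuals.

For smooth networks, independent batches and reshuffling both have an $O(\eta)$ bias relative to gradient flow. For ReLU networks, Corollary~\ref{cor:other} shows that the choice between them can change the exponent of the bias.

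\subsection{Failure of the first-order bound on open sets}

The next statement applies to any architecture. Its hypotheses are nonvanishing conditions at a single point of a kink.

\begin{proposition}\label{prop:open}
Let $\ell(f,y)=\frac12(f-y)^2$ and $B<N$. Suppose that exactly one gate $e$ vanishes at some $\theta_*$. Let $G$ be the derivative of $f(x_{n(e)},\theta_*)$ with respect to the output of $e$, and let $\phi_n=\nabla_\theta f(x_n,\theta_*)$, computed with $e$ switched on. Let $\Gamma$ be the Gram matrix of the $\phi_n$, and let $\psi=(\ip{\nabla h_e(\theta_*)}{\phi_n})_n\in\R^N$. Assume that $G\ne0$, that $\psi$ has at least two nonzero entries, and that $\psi$, $\Gamma\psi$ and the $n(e)$-th coordinate vector are linearly independent.

Then there are $T>0$ and a nonempty open set of labels and initializations for which the trajectory is regular and $\eta^{-2/3}|\E\Theta_K-\theta(T)|$ converges to a positive limit.
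\end{proposition}

\begin{proof}
The conditions $Gr_{n(e)}>0$ and $\ip{\Gamma\psi}{r}>0$ define a nonempty open subset of $\psi^\perp$. Since $\psi$ has two nonzero entries, we can choose $r$ in it with $\sum_nr_n^2\psi_n^2>0$. Choose the labels so that $f(x_n,\theta_*)-y_n^*=\varepsilon r_n$, with $\varepsilon>0$ small.

On the kink, $\mu_{e,1}=\ip{\nabla L^s}{\nabla h_e}/|\nabla h_e|^2$, where $s_e=1$. At $\theta_*$ we thus have $\mu_{e,1}=0$ and $\mu_{e,0}=\varepsilon Gr_{n(e)}/N>0$. The velocity there is $-\frac\varepsilon N\sum_nr_n\phi_n$, which gives
\[
a_e=\varepsilon N^{-2}\ip{\Gamma\psi}{r}+O(\varepsilon^2)>0 .
\]
So $\theta_*$ is a release point, and $\sigma_e>0$.

Follow the sliding flow backward for a short time, and start slightly off the kink there. Both slopes are positive, so the flow hits the kink transversally, slides, and is released near $\theta_*$. Take $T$ shortly after the release. By Lemma~\ref{lem:unnested}, this trajectory is regular. All the conditions involved are strict inequalities or simple zeros, so they persist under small changes of the labels and of the initialization. There is one release and no later hit, so $J(T,T_e)$ is invertible and the coefficient in~\eqref{eq:weak} is nonzero.
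\end{proof}

On this set, no expansion around the gradient flow in integer powers of $\eta$ can describe the mean of SGD, whatever its coefficients.

\section{An Exactly Solvable Example}\label{sec:example}

Take one neuron $f(x,w)=\max(\ip wx,0)$ with $w\in\R^2$, the loss $\frac12(f-y)^2$, batch size $B=1$, and the data
\[
(x_1,y_1^*)=((0,1),-1),\qquad(x_2,y_2^*)=((1,1),3),\qquad(x_3,y_3^*)=((1,0),-1).
\]
In the region $w_1>0$, $w_1+w_2>0$, the empirical loss is
\[
L(w)=\tfrac16\Bigl[(\max(w_2,0)+1)^2+(w_1+w_2-3)^2+(w_1+1)^2\Bigr].
\]
On the kink $w_2=0$, the slopes are $(3-w_1)/3$ on the off side and $(w_1-2)/3$ on the on side, and the sliding equation is $\dot w_1=-\frac23(w_1-1)$. Starting from $(\frac52,0)$, the flow slides until $T_1=\frac32\log\frac32$ and is released at $(2,0)$. There $\nu_e=(0,1)$ and $a_e=\frac29$. The three per-sample derivatives along $\nu_e$ are $1,-1,0$, so $\sigma_e^2=\frac23$ and $\sigma_e^4/a_e=2$.

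With $u=t-T_1>0$, the flow continues as
\[
w(t)=\tfrac23(1,1)+\tfrac13e^{-u}(1,1)+e^{-u/3}(1,-1),
\]
and meets no further kink. The transported direction is $J(t,T_1)u_e=\frac12e^{-u}(1,1)-\frac12e^{-u/3}(1,-1)$. At the test point $x=(1,2)$, and for $u=T-T_1>0$, Theorem~\ref{thm:kernel} gives
\[
\E f(x,\Theta_K)=2+e^{-u}-e^{-u/3}+2^{-2/3}\,\fc\,\bigl(3e^{-u}+e^{-u/3}\bigr)\eta^{2/3}+\tO(\eta).
\]
The loss is strongly convex in the whole region visited, so the fractional term does not rely on any instability of training.

\section{Conclusion}\label{sec:concl}

Along regular trajectories, we have determined the leading finite-learning-rate correction to the path kernel formula for ReLU networks. It has order $\eta^{2/3}$, it is created only at tangential releases from kinks, and it keeps the form of an interpolation between the test point and individual training points. Curvature, crossings, captures and sliding together contribute $O(\eta)$ up to logarithms.

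The result is asymptotic at a fixed network and data set, and its constants depend on the number and spacing of the switching events. We have not shown that almost every training problem has a regular trajectory. For instance, a ReLU unit that switches off on its last active training point has a slope equal to zero, and is not covered. Such degenerate events, and the regime in which many events fall within one window of length $\eta^{1/3}$, remain open.

\appendix

\section{Regularity without nested kinks}\label{app:unnested}

\begin{lemma}\label{lem:unnested}
Suppose that no pre-activation vanishing at $\theta_*$ depends on the output of another vanishing gate. Then the last condition in \emph{(H)} and the last condition in \emph{(R)} follow from the other conditions of Definition~\ref{def:regular}.
\end{lemma}

\begin{proof}
The vanishing $h_i$ are now smooth near $\theta_*$ and do not depend on the compatible pattern. At a release, \eqref{eq:slopes} shows that switching $e$ to $s_e^+$ adds $\mu^-_{e,1-s_e^+}\nu_e$ to $P^+\nabla L^s(\theta_*)$, and this slope is positive.

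At a hit, $v^+$ solves $-v\in\cV(v)$, by~\eqref{eq:filippov} and because $v^+\in\cC_s$ for all $s$ adjacent to $\cM^+$. The directional derivative of $L$ at $\theta_*$ is $V(v)=V_0(v)+\kappa\max(-\ip{\nu_0}v,0)$ for some $\kappa\in\R$, where
\[
V_0(v)=-\ip{v^-}v+\sum_{i\in S^-}\max\bigl(\mu^-_{i,1}\ip{\nabla h_i}v,\,-\mu^-_{i,0}\ip{\nabla h_i}v\bigr)
\]
is convex. If $\kappa\ge0$, every solution minimizes the strictly convex function $V+\frac12|\cdot|^2$, so there is only one.

Let $\kappa<0$. Every solution is the minimizer $v_\alpha$ of $V_0(v)+\alpha|\kappa|\ip{\nu_0}v+\frac12|v|^2$ for some $\alpha\in[0,1]$, with $\alpha=1$ if $\ip{\nu_0}{v_\alpha}<0$. We have $v_0=v^-$. Comparing the two minimization problems gives $\ip{\nu_0}{v_\alpha}\le\ip{\nu_0}{v^-}<0$. Hence the solution is $v_1$.
\end{proof}

\section{Lemmas}

The first lemma is a form of the normal growth computation of Griewank and Walther~\cite{gw}.

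\begin{lemma}\label{lem:slopes}
At a point $p$ of a face, the vectors $\nabla h_i^s(p)$, $i\in S$, form a basis of the normal space for every adjacent $s$, and~\eqref{eq:slopes} holds with smooth slopes.
\end{lemma}

\begin{proof}
Freeze the gates outside $S$ at $\bar s$, and treat the outputs $z_i$, $i\in S$, as free variables. The pre-activations and the loss become smooth functions $\hat h_i(\theta,z)$ and $\hat L(\theta,z)$. At $(p,0)$, put $c_j=\partial_{z_j}\hat L$ and $c_{ij}=\partial_{z_j}\hat h_i$, so that $c_{ij}=0$ unless $j$ precedes $i$. The chain rule gives
\[
\nabla h_i^s=\nabla_\theta\hat h_i+\sum_jc_{ij}s_j\nabla h_j^s,\qquad \nabla L^s=\nabla_\theta\hat L+\sum_jc_js_j\nabla h_j^s .
\]
The first relation is unitriangular, which proves the first claim. Write $\nabla_\theta\hat L=-X+\sum_i\kappa_i\nabla_\theta\hat h_i$ and eliminate $\nabla_\theta\hat h_i$ using the first relation. The coefficient of $\nabla h_j^s$ in $\nabla L^s+X$ is then $\kappa_j+s_j(c_j-\sum_i\kappa_ic_{ij})$. It is smooth in $p$ and depends on $s$ only through $s_j$.
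\end{proof}

\begin{lemma}\label{lem:geom}
At a release, $v^+=v^-$ and the slopes of $\cM^+$ are positive at $\theta_*$. The $\nu_e$ form a basis of the orthogonal complement of $T_{\theta_*}\cM^-$ in $T_{\theta_*}\cM^+$, and $\ip{\nu_e}{\nabla L^{s^+}(\theta_*)}=0$. Moreover,
\begin{equation}\label{eq:parabola}
\theta^+(t)-\theta^-(t)=\tfrac12(t-T_j)^2\sum_{e\in E}a_eu_e+O(|t-T_j|^3),
\end{equation}
and $\frac d{dt}g_e^+(\theta^+(t))=a_e(t-T_j)+O(|t-T_j|^2)$.
\end{lemma}

\begin{proof}
The face $\cM^-$ is cut out of $\cM^+$ by the independent equations $g_e^+=0$, which gives the basis. Projecting~\eqref{eq:slopes} for $\cM^-$ onto the tangent space of $\cM^+$ gives
\[
X^+(p)=X^-(p)-\sum_{e\in E}\mu_e(p)P^+(p)\nabla g_e^+(p),\qquad p\in\cM^- .
\]
At $\theta_*$ this yields $v^+=v^-$, and so $\ip{\nu_e}{\nabla L^{s^+}(\theta_*)}=-\ip{\nu_e}{v^-}=0$. Comparing~\eqref{eq:slopes} for the two faces then shows that their slopes for $i\in S^+$ agree at $\theta_*$. Differentiating the display along $\theta^-$ at $T_j$ gives $\ddot\theta^+-\ddot\theta^-=\sum_ea_eu_e$, which proves~\eqref{eq:parabola}. The last claim follows, since $g_e^+(\theta^-(t))=0$ and the $\nu_e$ are orthogonal.
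\end{proof}

\begin{lemma}[Aiming inequalities]\label{lem:aim}
Let $s$ be $\delta$-compatible with $\theta$.

\emph{(a)} Suppose that $\theta$ is near a face, that $s$ is adjacent to it, and that all slopes at $p=\pi(\theta)$ are at least $m\ge0$. Then
\[
\ip{\nabla L^s(\theta)}{\theta-p}\ge cm|\theta-p|-C|\theta-p|^2-C\delta .
\]

\emph{(b)} At a release there is $r>0$ with the following property. If $|\theta-\theta_*|\le r$, $\delta\le r$, and $p$ is a nearest point to $\theta$ in $\cH=\{p\in\cM^+:g_e^+(p)\ge0,\ e\in E\}$, then
\[
\ip{\nabla L^s(\theta)}{\theta-p}\ge c|\theta-p|-C\delta .
\]
\end{lemma}

\begin{proof}
(a) The vector $\theta-p$ is normal to the face, and $g_i^s(p)=0$ for $i\in S$. By~\eqref{eq:slopes}, the left side equals $\sum_{i\in S}\mu_{i,s_i}(p)g_i^s(\theta)+O(|\theta-p|^2)$. By (P1), $g_i^s(\theta)\ge|g_i^s(\theta)|-C\delta$. By Lemma~\ref{lem:slopes}, $\sum_{i\in S}|g_i^s(\theta)|\ge c|\theta-p|$.

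(b) For small $r$, the pattern $s$ is compatible with $\theta_*$. Let $F=\{e\in E:s_e\ne s_e^+\}$ and
\[
G=\sum_{i\in S^+\cup F}\mu^-_{i,s_i}(\theta_*)\,g_i^s .
\]
The coefficients are positive, and $\nabla L^s(\theta_*)=-v^++\nabla G(\theta_*)$ by~\eqref{eq:slopes}. Switching the gates of $F$ one at a time and using (R), we get $P^+\nabla G(\theta_*)=-\sum_{e\in F}\kappa_e\nu_e$ with all $\kappa_e>0$.

By linear independence and (P1), there is a point $p'$ with $g_i^s(p')=0$ for $i\in S^+\cup F$, with $g_e^s(p')=\max(g_e^s(\theta),0)$ for $e\in E\setminus F$, and with
\[
D:=|\theta-p'|\le CG(\theta)+C\delta .
\]
By (P3), $p'\in\cH$ and $g_e^+(p')=0$ for $e\in F$. In particular $|\theta-p|\le D$. Since $G(p')=0$ and $p-p'$ is a chord of $\cM^+$ near $\theta_*$,
\[
G(p)=-\sum_{e\in F}\kappa_eg_e^+(p)+O(rD)\le CrD .
\]
The common level set of the $g_e^+$ through $p$ in $\cM^+$ is contained in $\cH$, so $\theta-p$ is normal to it. Its tangent space is within $O(r)$ of $T_{\theta_*}\cM^-$, which contains $v^+$. Thus $\ip{v^+}{\theta-p}=O(rD)$. Altogether,
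\[
\ip{\nabla L^s(\theta)}{\theta-p}=G(\theta)-G(p)+O(rD)\ge cD-C\delta-CrD,
\]
and the claim follows for small $r$.
\end{proof}

\begin{lemma}[Confinement]\label{lem:confine}
Let $\mathcal Z$ be a closed set, $p_k$ a measurable choice of a nearest point to $\Theta_k$ in $\mathcal Z$, and $D_k=|\Theta_k-p_k|$. Let $m_k\in(0,C]$ be nonincreasing. W.o.p., for all $k_0\le k$ the following holds. If
\[
\ip{\nabla L^{s_l}(\Theta_l)}{\Theta_l-p_l}\ge cm_lD_l-C\eta\qquad\text{for }k_0\le l<k,
\]
then $D_k\le D_{k_0}+C\eta\lambda^2/m_k$.
\end{lemma}

\begin{proof}
We use $D_{l+1}\le|\Theta_{l+1}-p_l|$ and $|w+a|\le|w|+\ip wa/|w|+|a|^2/(2|w|)$. For $D_l>0$, they give
\[
D_{l+1}\le D_l-c\eta m_l+C\eta^2/D_l+\xi_l,
\]
where $\xi_l=-\eta\ip{\Theta_l-p_l}{\nabla(L^{s_l}_{\cB_l}-L^{s_l})(\Theta_l)}/D_l$ is a martingale difference of size $O(\eta)$. If $D_l>C_1\eta/m_k$ with $C_1$ large, then $D_{l+1}\le D_l-\frac12c\eta m_k+\xi_l$. Sum this inequality from just after the last index at which $D_l\le C_1\eta/m_k$, or from $k_0$ if there is none. One step changes $D_l$ by $O(\eta)$, so~\eqref{eq:azuma} gives
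\[
D_k\le\max(D_{k_0},C_1\eta/m_k)+C\eta+\max_{n\ge0}\bigl(C\eta\lambda\sqrt n-\tfrac12c\eta m_kn\bigr)\le D_{k_0}+C\eta\lambda^2/m_k .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:corner}
At a hit, the only Lipschitz curve $z:[0,1]\to\R^d$ with $z(0)=0$ and $\dot z\in-\cV(z)$ almost everywhere is $z(t)=tv^+$.
\end{lemma}

\begin{proof}
Let $V(v)$ be the directional derivative of $L$ at $\theta_*$, and let $\Psi=V+\frac12|\cdot|^2$. By induction along the gates, the finitely many closed cones $\cC_s$ cover $\R^d$, and $V(v)=\ip{\nabla L^s(\theta_*)}v$ on $\cC_s$. Points close to $v$ lie only in cones that contain $v$. So $\cV$ has a closed graph, and if $-v\notin\cV(v)$, a separating hyperplane provides a descent direction for $\Psi$ at $v$. By (H), $v^+$ is therefore the unique minimizer of the coercive function $\Psi$.

Put $w(u)=e^{-u}z(e^u)$ for $u\le0$. This curve is bounded and satisfies $-\dot w\in w+\cV(w)$. For each $s$, the functions $V(w)$ and $\ip{\nabla L^s(\theta_*)}w$ have the same derivative at almost every $u$ with $w(u)\in\cC_s$. Hence $\frac d{du}\Psi(w)=-|\dot w|^2$, and $\int_{-\infty}^0|\dot w|^2<\infty$. We can thus choose $u_n\to-\infty$ at which the inclusion holds, with $\dot w(u_n)\to0$ and $w(u_n)$ convergent. The limit solves $-v\in\cV(v)$, so it is $v^+$. The function $\Psi(w(u))$ is nonincreasing and tends to $\min\Psi$ along $u_n$. Therefore $w\equiv v^+$.
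\end{proof}

The last lemma is a quantitative version of the approximation in~\cite{barbour,ds}.

\begin{lemma}\label{lem:max}
Let $\chi_l$ be i.i.d., bounded and centered, with variance $\sigma^2$, and let $a>0$. Suppose that $[t_{k_1},t_{k_2}]$ has length $O(\tau)$ and contains $[t'-\tau/2,t'+\tau/2]$. Then, uniformly in $t'$,
\[
\E\max_{k_1\le k\le k_2}\Bigl[-\frac a2(t_k-t')^2-\eta\sum_{l=k_1}^{k-1}\chi_l\Bigr]=\fc\Bigl(\frac{\sigma^4}a\Bigr)^{1/3}\eta^{2/3}+\tO(\eta).
\]
\end{lemma}

\begin{proof}
The case $\sigma=0$ is immediate. For $\sigma>0$ we use the Koml\'os--Major--Tusn\'ady theorem~\cite{kmt}. It states that the partial sums $S_k$ of centered i.i.d.\ variables with a finite exponential moment can be coupled to a Brownian motion $W$ so that
\[
\mathbb P\Bigl(\max_{k\le n}|S_k-\sigma W(k)|>C\log n+y\Bigr)\le Ce^{-cy}\qquad\text{for all }n\text{ and }y>0 .
\]
At a cost of $O(\eta\lambda)$ in the mean, we may therefore replace $-\eta\sum\chi_l$ by $\sigma\sqrt\eta\,W(t_k-t_{k_1})$. At a further cost of $O(\eta\sqrt\lambda)$, we may maximize over all $t\in[t_{k_1},t_{k_2}]$.

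Subtract the centered variable $\sigma\sqrt\eta\,W(t'-t_{k_1})$, and substitute $t-t'=(\sigma^2\eta/a^2)^{1/3}u$. The maximum becomes $(\sigma^4\eta^2/a)^{1/3}$ times the maximum of $W(u)-u^2/2$, with $W$ two-sided, over an interval containing $[-c\lambda,c\lambda]$. This differs from the maximum over $\R$ with probability at most $Ce^{-c\lambda^3}$. The latter maximum has a finite second moment, so the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\end{document}
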